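# Near-Exact Ordinal Embeddings of Independent-Term Text Can Be Made Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding has to reproduce only the order of similarities, and it may use nonlinear maps and unlimited precision. One might hope that it can represent text in far fewer dimensions than linear methods. We show that this hope fails when words occur independently and the embedding errs on only a polynomially small fraction of triples.

Word frequencies may be arbitrary up to 1/2, each word's weight may vary by a bounded factor, and similarity gaps as large as one heaviest word must be respected. Any such embedding of documents can be replaced by a linear map that approximates the similarity *values*. The costs are a polylogarithmic factor in the dimension and a polynomial loss in the error probability.

For similarity by word overlap, we determine the minimum dimension of a random corpus of sufficiently large polynomial size. Up to logarithmic factors it is $1+\min_j\{j+L_j^2\}$, where $L_j$ is the expected number of a document's words outside the $j$ most frequent. The proofs rest on a new lower bound for sign-rank in terms of entropy contraction.

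## 1 Introduction

Search systems often replace sparse word vectors by short dense ones. The classical methods are linear: Latent Semantic Indexing (LSI) [Deerwester et al., 1990] and random projection [Johnson and Lindenstrauss, 1984]. Both try to preserve the numerical values of similarities. A search system needs less, since it only has to decide which of two documents is more similar to a query.

Anderton [2017, §3.4] proposed to exploit this slack by finding ordinal embeddings that represent TF-IDF similarity better than LSI. He also observed that many triples have no answer, because the documents share no vocabulary (§3.2.1), and he asked how to determine the minimum embedding dimension (§3.3.1). We study three questions that arise from this proposal.

1. (Embedding) Can an ordinal embedding of text use far fewer dimensions than every linear embedding?
2. (Text Similarity) How does the minimum dimension of a typical corpus depend on document length and word frequencies?
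3. (Ordinal Geometry) How can comparisons force a high dimension when nothing is assumed about margins, smoothness or precision?

We work in the independent-term model of Section 1.1. Our embeddings either err with probability polynomially small in the vocabulary size, or make no error on a random corpus of sufficiently large polynomial size.

In this setting, Theorem 1 answers the first question negatively, up to the losses stated there. Theorem 2 answers the second for word overlap, up to logarithmic factors. Theorem 4 provides a general tool for the third. Section 2 states the results and Section 3 proves them.

### 1.1 Mathematical Preliminaries and Notation

**Text model.** The vocabulary is $[V]$, with $V\ge2$. A query $q$ and a document $x$ are independent random vectors in $[0,1]^V$. Each has independent coordinates that take finitely many values. We make two assumptions.

- $\Pr(x_a\ne0)=p_a\le 1/2$ and $\Pr(q_a\neq0)=\kappa p_a$, for some $\kappa\in[1/V,1]$.
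- There are $w_a\in(0,1]$ and $B\ge1$ such that $q_ax_a\in[w_a/B,\,w_a]$ whenever $q_ax_a\ne0$.

The similarity is $s(q,x)=\langle q,x\rangle$. After scaling, this covers word overlap, arbitrary IDF weights with capped term frequencies, and BM25 without length normalization. When documents are compared with each other, $q$ and $x$ have the same law and $\kappa=1$.

**Embeddings.** An embedding into $\mathbb R^d$ is a pair of arbitrary maps $f,g$, with score $S(q,x)=\langle f(q),g(x)\rangle$ or $S(q,x)=-\|f(q)-g(x)\|^2$. Up to a function of $q$ alone, the matrix $S$ has rank at most $d+1$. Our lower bounds use no other property of $S$.

At *resolution* $\epsilon$, a triple $(q,x,y)$ is *violated* if
$$s(q,x)\ge s(q,y)+\epsilon\quad\text{but}\quad S(q,x)\le S(q,y).$$
Ties impose no constraint. A random triple consists of a query and two documents, all independent.

Table 1: Notation Reference

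| Symbol | Meaning |
|---|---|
| $p_a,\ w_a$ | Frequency of word $a$, and bound on its contribution to $s$ |
| $\kappa$ | Ratio of expected query length to expected document length |
| $\pi_a=\kappa p_a^2$ | Probability that $q$ and $x$ both contain word $a$ |
| $C,\ c,\ O(\cdot)$ | Positive constants that depend only on $B$ |

We write $h(v)=(1+v)\ln(1+v)-v$ and use the elementary bounds
$$h(v)\ge\tfrac13\min(v^2,|v|)\quad(v\ge-1),\qquad v\ln(1+v)\le2h(v)\quad(v\ge0).\tag{1}$$
We also use the standard random projection bound. If $R$ has $m$ rows of independent $N(0,1/m)$ entries, then for fixed $q,x$ and $0<\theta<1$,
$$\Pr\big(|\langle Rq,Rx\rangle-\langle q,x\rangle|>\theta\|q\|\|x\|\big)\le4e^{-m\theta^2/8}.\tag{2}$$

### 1.2 Related Work

**Ordinal Embedding.** Kleindessner and von Luxburg [2014] and Arias-Castro [2015] show that comparisons recover the metric when points fill a region of fixed dimension. Sparse text is far from that regime. Bilu and Linial [2005], Chatziafratis and Indyk [2023] and Arvanitakis et al. [2026] prove dimension lower bounds for general systems of comparisons, with no sparse structure imposed.

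**Dense Retrieval.** The closest work is Luan et al. [2021]. For word overlap between $k$-word queries and $L$-word documents, they show that a random projection into $O(kL\ln(1/\delta))$ dimensions errs with probability at most $\delta$. They point out that metric lower bounds, such as that of Larsen and Nelson [2017], do not settle whether this is optimal. Text from a simple stochastic process might be easier, and a nonlinear encoder might avoid ranking errors without preserving inner products. We resolve both of these issues in our model, at polynomially small error rates.

Weller et al. [2025] and Bangachev et al. [2026] prove lower bounds for retrieval with a margin. Without a margin, very small dimensions are sometimes possible [Göös et al., 2025, Wang et al., 2026]. Agarwal et al. [2026] prove margin-free lower bounds for a specially constructed relevance matrix.

**Sign-Rank.** The standard analytic lower bound is due to Forster [2002], who rescales a matrix and then applies a spectral estimate. We follow that outline with a different rescaling and with entropy in place of the spectrum. Several ingredients come from earlier work:

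- Matrix scaling was used for rank bounds by Barak et al. [2011].
- Entropy contraction goes back to Ahlswede and Gács [1976]. Hadar et al. [2019] used it to bound the communication needed to estimate correlation.
- Matrices close to the identity have high rank; see Alon [2009].

## 2 Results

### 2.1 Embedding

Our main result converts an ordinal embedding into a linear one that preserves values.

**Theorem 1.** *In the model of Section 1.1, let $\epsilon\ge1/V$ and $0<\delta\le1/V$. There is a constant $C=C(B)$ with the following property. Suppose that, at resolution $\epsilon$, either*

*(i) some embedding into $\mathbb R^d$ violates a random triple with probability at most $\delta^C$; or*

*(ii) for some $n\ge\delta^{-C}$, with probability at least $1/2$, a sample of $n$ queries and $n$ documents has an embedding into $\mathbb R^d$ that violates no triple.*

*Put $D=d+1/\kappa$. Then both of the following hold.*

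*(a) There are a number $c_0\ge0$ and a matrix $R$ with at most $CD(1+\epsilon^{-2})\ln^8(1/\delta)$ rows such that*
$$\Pr\big(|s(q,x)-c_0-\langle Rq,Rx\rangle|>\epsilon/10\big)\le\delta .$$

*(b) The best mean-square approximation of $s$ of rank at most $CD\ln^5(1/\delta)$ has root-mean-square error at most $\epsilon/10+C\ln(1/\delta)$.*

**Discussion.** The map in (a) is itself an ordinal embedding, with violation probability at most $2\delta$. It keeps some words as coordinates, randomly projects others, and ignores the rest.

When queries and documents have the same law, the approximation in (b) is LSI computed on the population. Thus once $\epsilon$ exceeds $C\ln(1/\delta)$, a good ordinal embedding can exist only if LSI has error $O(\epsilon)$ in a comparable dimension.

### 2.2 Text Similarity

**Word Overlap.** Let all coordinates be $0$ or $1$ and let $\epsilon=1$, so that every triple with an answer counts. Order the words so that $p_1\ge\dots\ge p_V$, and define
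$$L_j=\sum_{a>j}p_a,\qquad \Phi=\frac1\kappa+\min_{0\le j\le V}\{\,j+\kappa L_j^2\,\}.$$

**Theorem 2.** *For word overlap, draw $n\ge V^C$ queries and $n$ documents. Let $d^*\ge1$ be the least dimension of an embedding that violates none of their triples. With probability $1-O(1/n)$,*
$$\frac{c\,\Phi}{\ln^5V}\ \le\ d^*+\frac1\kappa\ \le\ C\,\Phi\ln^3n .$$
*The lower bound also holds for the dimension of any embedding that violates a random triple with probability at most $V^{-C}$.*

*With $\kappa=1$, both bounds hold as well when $d^*$ is the least dimension of a single Euclidean configuration of $n$ random documents that violates no triple of distinct corpus members.*

The last statement concerns the minimum dimension as Anderton [2017] defines it, with unanswerable triples omitted. Two cases illustrate the formula.

- For equally frequent words, with expected query and document lengths $1\le k\le L\le V/2$, we have $\Phi=\Theta(\min\{V,kL\})$. The product $kL$ in the bound of Luan et al. [2021] is therefore necessary at these error rates, up to logarithms, whenever it is below $V$.
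- For Zipf frequencies $p_a=\min\{1/2,\,La^{-\sigma}\}$, with $L\ge1$, $\kappa=1$ and fixed $\sigma>1$, we have $\Phi=\Theta_\sigma(\min\{V,L^{2/(2\sigma-1)}\})$.

**Cosine Similarity.** Length normalization adds a further term to the dimension.

**Corollary 3.** *Let queries and documents have the same law. Let $\epsilon\ge1/V$, $0<\delta\le 1/V$ and $L=\mathbb E\|x\|^2\ge C\ln(1/\delta)$. Suppose that an embedding into $\mathbb R^d$ satisfies*
$$\Pr\big(\cos(q,x)\ge\cos(q,y)+\epsilon/L,\ \ S(q,x)\le S(q,y)\big)\le\delta^C.$$
*Then inner products under some map $x\mapsto(\sqrt{c_0},Rx)/\|x\|$ approximate $\cos(q,x)$ within $\epsilon/(3L)$, with probability at least $1-2\delta$. The number of rows of $R$ is as in Theorem 1(a), with $D=d+\epsilon^{-1}\sqrt{L\ln(1/\delta)}$.*

### 2.3 Ordinal Geometry

An embedding that orders documents correctly can tell an unrelated pair from a pair with some shared content $z$. We show that this requires high rank whenever $z$ is a small part of each text.

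Let $z,q,x$ be any random variables on finite sets, with laws $\zeta,\mu,\nu$ of full support. Assume that $q$ and $x$ are independent given $z$. For a law $\mu'$, draw $q\sim\mu'$ and then draw $z$ from its conditional law given $q$. Call the resulting law $\zeta'$. We say that $q\to z$ *contracts entropy by* $\eta$ if
$$\mathrm{KL}(\zeta'\|\zeta)\le\eta\,\mathrm{KL}(\mu'\|\mu)\quad\text{for every }\mu'.$$

**Theorem 4.** *Suppose that $q\to z$ and $x\to z$ contract entropy by $\eta_1$ and $\eta_2$. Let $F(q,x)$ be a real matrix of rank at most $D$, where $D\ge2$ is an integer, and put $\beta=10^{-8}D^{-3}$. Assume that*

1. *$(\mu\otimes\nu)(F\le0)\le\beta$, and*
2. *with probability at least $1/2$ over $z$, we have $\Pr(F(q,x)\ge0\mid z)\le\beta$.*

*Then $D\ln D\ge10^{-4}/(\eta_1\eta_2)$.*

Under the same hypotheses, the direct spectral argument gives a bound of order $(\eta_1\eta_2)^{-1/2}$. Theorem 4 nearly squares it. For text, this is the difference between $\sqrt{kL}$ and the correct answer $kL$.

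## 3 Proofs

### 3.1 Ordinal Geometry

**General Approach.** We rescale $F$ so that $|F|$ is the density of a coupling of $\mu$ and $\nu$. Low rank limits the mutual information of this coupling. Averaging $F$ given $z$ then produces a low-rank matrix that is close to $1$ off the diagonal and far from $1$ on it.

*Proof of Theorem 4.* Perturb a rank factorization of $F$ so that no entry is zero and the nonzero entries keep their signs. Both hypotheses remain true.

By Sinkhorn [1967], the rows and columns of a positive matrix can be multiplied by positive numbers to obtain any prescribed positive row and column sums with equal totals. This changes neither rank nor signs, so we may assume
$$\mathbb E_{x\sim\nu}|F(q,x)|=1\ \text{ for all }q,\qquad \mathbb E_{q\sim\mu}|F(q,x)|=1\ \text{ for all }x.$$
By Cauchy–Schwarz, $F$ then has norm at most $1$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. Its singular value decomposition gives $F(q,x)=\langle u(q),v(x)\rangle$ in $\mathbb R^D$, with
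$$\mathbb E\|u\|^2\le D,\qquad\mathbb E\|v\|^2\le D,\qquad\mathbb E_{\mu\otimes\nu}F^2\le D.$$

Draw $q$ given $z$ and, independently, $x$ given $z'$. Let $G(z,z')$ and $A(z,z')$ be the resulting means of $F$ and $|F|$. Then $G$ has rank at most $D$, so the matrix $H(z,z')=1-G(z,z')$ has rank at most $D+1$.

**Off the Diagonal.** Draw $(\tilde q,\tilde x)$ with density $|F|$ relative to $\mu\otimes\nu$. Its marginals are $\mu$ and $\nu$. By Jensen's inequality,
$$I(\tilde q;\tilde x)=\mathbb E_{\mu\otimes\nu}\big[|F|\ln|F|\big]\le\ln\mathbb E_{\mu\otimes\nu}F^2\le\ln D.$$
Pass $\tilde q$ and $\tilde x$ independently through the channels $q\to z$ and $x\to z$, obtaining $\tilde z$ and $\tilde z'$. By Bayes' rule, this pair has density $A$ relative to $\zeta\otimes\zeta$, and both marginals are $\zeta$.

Apply entropy contraction to the laws of $\tilde x$ given $\tilde z$, and then to the laws of $\tilde q$ given $\tilde x$. This gives
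$$\mathbb E_{\zeta\otimes\zeta}\,h(A-1)=I(\tilde z;\tilde z')\le\eta_2I(\tilde z;\tilde x)\le\eta_1\eta_2\ln D.$$
Also $A-G\ge0$, and the first hypothesis gives $\mathbb E(A-G)=2\,\mathbb E\max(-F,0)\le2\sqrt{D\beta}$. By (1), $\min(H^2,1)\le6h(A-1)+2(A-G)$. Therefore
$$\theta:=\mathbb E_{\zeta\otimes\zeta}\min(H^2,1)\le6\eta_1\eta_2\ln D+4\cdot10^{-4}/D.\tag{3}$$

**On the Diagonal.** Call $z$ *good* if it satisfies the second hypothesis and both $\mathbb E[\|u\|^2\mid z]$ and $\mathbb E[\|v\|^2\mid z]$ are at most $8D$. By Markov's inequality, $z$ is good with probability at least $1/4$.

For good $z$, conditional independence gives $\mathbb E[F^2\mid z]\le64D^2$. Hence $G(z,z)\le8D\sqrt\beta\le1/2$, and $H(z,z)\ge1/2$.

**The Rank.** Put $N=2(D+1)$, and suppose that $\theta\le1/(256N)$. Drawing $N$ independent good values shows that there are good $z_1,\dots,z_N$ with
$$\sum_{i\ne j}\min(H(z_i,z_j)^2,1)\le16\theta N^2\le N/16.$$
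For each off-diagonal entry of absolute value above $1$, delete one of its two indices. At least $15N/16$ indices remain. Divide each remaining row by its diagonal entry. The result is $I+E$ with $\|E\|_F^2\le N/4$.

The kernel of $I+E$ has dimension at most $\|E\|_F^2$. So its rank is at least $11N/16>D+1$, a contradiction. Hence $\theta>1/(256N)\ge1/(768D)$, and (3) proves the theorem. □

We will verify entropy contraction using a standard form of Shearer's inequality [Chung et al., 1986].

**Lemma 5.** *Let $q$ have independent coordinates. Suppose that $z$ can be generated from $q$ by revealing each coordinate independently with probability $\eta$, and then applying a fixed randomized map to what was revealed. Then $q\to z$ contracts entropy by $\eta$.*

*Proof.* By the chain rule, $\mathrm{KL}(\mu'\|\mu)=\sum_a k_a$, where $k_a$ is the expected divergence from $\mu_a$ of the $\mu'$-law of $q_a$ given all earlier coordinates. By convexity, conditioning on fewer coordinates cannot increase this term. So the marginals on any set $J$ have divergence at most $\sum_{a\in J}k_a$. Average over the revealed set and apply the data processing inequality. □

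### 3.2 Embedding

**From Triples to Thresholds.** Fix an integer $i$ with $0\le i\le V/\epsilon$. As a *level-$i$ test*, a matrix $F$ errs at $(q,x)$ if
$$s(q,x)\le i\epsilon\ \text{ and }\ F(q,x)\le0,\qquad\text{or}\qquad s(q,x)\ge(i+1)\epsilon\ \text{ and }\ F(q,x)\ge0.$$
Its *error* is the probability of this event for independent $q$ and $x$. The partition in the next lemma is needed only for cosine similarity. Elsewhere we take $N=1$.

**Lemma 6.** *Partition the possible documents into $N$ cells. Suppose that, for an embedding into $\mathbb R^d$, a random triple is violated and has both documents in one cell with probability $\rho$. Then every level has a test of rank at most $d+1+N$ and error at most $2\sqrt{N\rho}$.*

*Proof.* Fix a level $i$, a query and a cell. Let $e$ be the probability that two random documents lie in this cell and form a violated triple with the query. Let $X_-$ and $X_+$ be the parts of the cell where $s\le i\epsilon$ and $s\ge(i+1)\epsilon$.

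If $\Pr(X_+)\le\sqrt e$, choose a threshold $\tau$ above every score. Otherwise, let $\tau_0$ be the least score with $\Pr(X_+\cap\{S\le\tau_0\})>\sqrt e$. Then $\Pr(X_-\cap\{S\ge\tau_0\})\le\sqrt e$, because the product of these two probabilities is at most $e$. Choose $\tau$ just below $\tau_0$.

In both cases, $\tau-S$ errs on a part of the cell with probability at most $2\sqrt e$. The threshold depends only on the query and the cell, so it adds at most $N$ to the rank. Sum over cells and average over queries, using Cauchy–Schwarz. □

**Proposition 7.** *Let $\epsilon\ge1/V$ and $0<\delta\le1/V$. Let $D$ be an integer with $\max(2,1/\kappa)\le D<V$. Suppose that every level has a test of rank at most $D$ and error at most $\delta^{C_0}$, where $C_0=C_0(B)$ is sufficiently large. Then conclusions (a) and (b) of Theorem 1 hold with this $D$. For word overlap with $\epsilon=1$, we also have $\Phi=O(D\ln^5(1/\delta))$.*

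*Proof.* After doubling $B$, we may assume that each $w_a$ is a power of $2$. Put
$$\Lambda=\ln(10^9\delta^{-3}),\qquad K=2000B^2,\qquad M=10^6K^2D\Lambda^3.$$
Then $\Lambda=O(\ln(1/\delta))$ and $e^{-\Lambda}\le\beta/10$, where $\beta=10^{-8}D^{-3}$.

**Choosing Embedding Coordinates.** Call a word *negligible* if $\pi_a<e^{-\Lambda}/V$ or $w_a<\epsilon/(30V)$. With probability at least $1-e^{-\Lambda}$, these words contribute at most $\epsilon/30$ to $s$.

Group the other words into $O(\Lambda^2)$ classes. Within a class $W$, the weights $w_a$ are equal and $p\le p_a<2p$ for some $p$. The class is

- *kept* if $|W|\le M$;
- *projected* if $|W|>M$ and $\kappa(p|W|)^2\le M$;
- *dropped* otherwise.

Let $T$ be the set of dropped words, let $Y=\sum_{a\in T}q_ax_a$, and let $\bar Y=\mathbb EY$. The main task is to show that $Y$ is nearly constant. If $T$ is empty, set $t=0$ and go to the paragraph "Building the Linear Map."

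**Fluctuation of the Dropped Words.** Set $u_a=e^{\lambda w_a}-1$, where $\lambda>0$ is chosen so that
$$\sum_{a\in T}\pi_ah(u_a)=\Lambda.\tag{4}$$
Define $t=\sum_T\pi_aw_au_a$ and $\psi=\sum_T\pi_a(u_a-\lambda w_a)$. Then $\Lambda=\lambda t-\psi$.

Let $Y_a\in[0,w_a]$ be independent variables, each nonzero with probability at most $\pi_a$. For either sign,
$$\ln\mathbb Ee^{\pm\lambda(Y_a-\mathbb EY_a)}\le\mathbb E\big[e^{\pm\lambda Y_a}-1\mp\lambda Y_a\big]\le\pi_a(u_a-\lambda w_a).$$
Hence
$$\Pr\Big(\pm\sum_{a\in T}(Y_a-\mathbb EY_a)\ge t\Big)\le e^{\psi-\lambda t}=e^{-\Lambda}.\tag{5}$$

In a dropped class, $u_a$ takes a single value $u$. By (1) and (4), $\kappa p^2|W|\min(u^2,u)\le3\Lambda$. If $u\le1$, use $|W|>M$. If $u>1$, use $\sqrt\kappa\,p|W|>\sqrt M$. In both cases,
$$\sqrt\kappa\,p_au_a\le6\Lambda/\sqrt M\qquad(a\in T).\tag{6}$$
In particular, $u_a\le1/\pi_a\le e^{2\Lambda}$, so $\lambda w_a\le3\Lambda\le3\lambda t$. Also $t\ge\lambda\sum_T\pi_aw_a^2$ and $t\ge\Lambda/\lambda$. We conclude that
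$$w_a\le3t\quad(a\in T),\qquad\sum_T\pi_aw_a^2\le t^2/\Lambda.\tag{7}$$

We claim that $t\le\epsilon/30$. Suppose that $t>\epsilon/30$. We will contradict Theorem 4.

**Fixing the Other Words.** There are at most $2V^2$ levels. By averaging, we can fix the coordinates of $q$ and $x$ outside $T$ so that the event $\mathcal E$ that some test errs has conditional probability at most
$$2V^2\delta^{C_0}\le e^{-43K^2\Lambda}.\tag{8}$$
This inequality determines $C_0$. Now $s=s_0+Y$ for a constant $s_0$. Each test restricts to a matrix of rank at most $D$, indexed by the coordinates in $T$.

**Planting Shared Words.** Put
$$\alpha_a=K\pi_au_a,\qquad\eta_1=\frac{6K\Lambda}{\sqrt{\kappa M}},\qquad\eta_2=\kappa\eta_1.$$
Since $\kappa D\ge1$, we have $\eta_1\le1/100$. By (6), $\alpha_a/(\kappa p_a)\le\eta_1$ and $\alpha_a/p_a\le\eta_2$.

Define a joint law $\Pr^*$ of $(z,q,x)$, independently for each $a\in T$.

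- With probability $\alpha_a$, the word is *planted*. Draw $q_a$ and $x_a$ independently from their laws conditioned on being nonzero, and set $z_a=(q_a,x_a)$.
- Otherwise, set $z_a=\emptyset$. Draw $q_a$ and $x_a$ independently, nonzero with probabilities $\frac{\kappa p_a-\alpha_a}{1-\alpha_a}$ and $\frac{p_a-\alpha_a}{1-\alpha_a}$. Their laws conditioned on being nonzero are unchanged.

The marginal laws of $q$ and $x$ are the original ones, and $q$ and $x$ are independent given $z$.

To generate $z_a$ from $q$, reveal $q_a$ with probability $\eta_1$. If it is revealed and nonzero, plant the word with probability $\alpha_a/(\kappa p_a\eta_1)$, using a freshly drawn document weight. The same procedure works for $x$ with $\eta_2$. By Lemma 5, the two channels contract entropy by $\eta_1$ and $\eta_2$, and
$$\eta_1\eta_2D\ln D\le36K^2\Lambda^3D/M<10^{-4}.\tag{9}$$

Let $\xi_a=(\mathbf 1[q_a\ne0]-\kappa p_a)/(1-\kappa p_a)$ and $\xi_a'=(\mathbf 1[x_a\ne0]-p_a)/(1-p_a)$. Under $\Pr^*$, the two indicators have covariance $\alpha_a(1-\kappa p_a)(1-p_a)/(1-\alpha_a)$. So the density of $(q,x)$ under $\Pr^*$, relative to the independent law, is
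$$\ell=\prod_{a\in T}(1+r_a\xi_a\xi_a'),\qquad r_a=Ku_a\frac{(1-\kappa p_a)(1-p_a)}{1-\alpha_a}\in[Ku_a/4,\ Ku_a].$$

**Planting Raises the Similarity.** Word $a$ is now shared with probability $\pi_a(1+r_a)$. Hence $\mathbb E^*Y\ge\bar Y+Kt/(4B)$.

The conditional mean $\mathbb E^*[Y\mid z]$ is a sum of independent terms in $[0,w_a]$, each of which takes a fixed value unless its word is planted. By (7), its variance is at most $\sum_T\alpha_aw_a^2\le3Kt^2$. By Chebyshev's inequality, with probability at least $0.9$ over $z$ it is at least $\bar Y+Kt/(8B)\ge\bar Y+250t$.

Given $z$, the planted terms of $Y$ are fixed, and (5) applies to the others. For these values of $z$,
$$\Pr{}^*(Y\le\bar Y+249t\mid z)\le e^{-\Lambda}.\tag{10}$$

**The Tests Remain Accurate.** If word $a$ is planted, its factor in $\ell$ is $1+r_a$. Otherwise, $\xi_a$ and $\xi_a'$ both have conditional mean $-\alpha_a/(1-\alpha_a)$, so the factor has conditional mean between $1$ and $1+2\alpha_a^2r_a$.

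We have $\alpha_a\le1/4$ and $\alpha_ar_a\le\eta_1\eta_2\le1/4$. Thus $2\alpha_a^2r_a\le\frac12\alpha_a\min(1,r_a)\le\alpha_a\ln(1+r_a)$. By (1) and (4), the nonnegative variable $\ln\mathbb E^*[\ell\mid z]$ therefore has mean at most
$$2\sum_T\alpha_a\ln(1+r_a)\le2K^2\sum_T\pi_au_a\ln(1+u_a)\le4K^2\Lambda.$$
With probability at least $0.9$ it is at most $40K^2\Lambda$. In that case, $\Pr^*(\ell>e^{41K^2\Lambda}\mid z)\le e^{-\Lambda}$.

By (8), the event $\mathcal E\cap\{\ell\le e^{41K^2\Lambda}\}$ has $\Pr^*$-probability at most $e^{-2\Lambda}$. So with probability at least $0.9$ over $z$, its conditional probability is at most $e^{-\Lambda}$. Altogether, with probability at least $0.7$ over $z$, both (10) and $\Pr^*(\mathcal E\mid z)\le2e^{-\Lambda}$ hold.

**The Contradiction.** Let $i$ be the least integer with $i\epsilon\ge s_0+\bar Y+t$. Since $\epsilon<30t$, we have $(i+1)\epsilon\le s_0+\bar Y+61t$. By (10), some pair has similarity above this value, so $i\le V/\epsilon$.

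Let $F$ be the restricted level-$i$ test. For independent $q$ and $x$, (5) and (8) give $\Pr(F\le0)\le2e^{-\Lambda}\le\beta$. With probability at least $0.7$ over $z$, we have $\Pr^*(F\ge0\mid z)\le3e^{-\Lambda}\le\beta$. Theorem 4 now contradicts (9). Hence $t\le\epsilon/30$.

**Building the Linear Map.** Set $c_0=\bar Y$. By (5), replacing $Y$ by $c_0$ costs at most $\epsilon/30$, except with probability $2e^{-\Lambda}$. Copy the $O(M\Lambda^2)=O(D\Lambda^5)$ kept coordinates.

The projected words have total frequency $O(\Lambda^2\sqrt{M/\kappa})$. By the Chernoff bound, except with probability $2e^{-\Lambda}$, the restrictions of $x$ and $q$ to these words have squared norms $O(\Lambda^2\sqrt{M/\kappa})$ and $O(\Lambda^2\sqrt{\kappa M})$. By (2), a Gaussian matrix with $O(\Lambda+\Lambda^5M/\epsilon^2)$ rows preserves their inner product within $\epsilon/30$, except with a further probability $e^{-\Lambda}$.

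Including the negligible words, the error is at most $\epsilon/10$, except with probability $6e^{-\Lambda}\le\delta$. Some fixed choice of the Gaussian matrix achieves this bound, which proves (a).

For (b), replace the contribution of all words that are not kept by its mean. The result has rank $O(D\Lambda^5)$. Its mean-square error is at most the sum of $\pi_aw_a^2$ over those words. Dropped words contribute at most $\epsilon^2/900$, by (7). Negligible words contribute at most $1+\epsilon^2/900$. Each projected class contributes at most $4\kappa p^2|W|\le4M/|W|<4$. This proves (b).

For word overlap there are only $O(\Lambda)$ classes. No word is dropped, since (7) would give $1=w_a\le1/10$. There are $j=O(M\Lambda)$ kept words, and the remaining words satisfy $\sqrt\kappa\sum p_a=O(\Lambda\sqrt M)$. Removing the $j$ most frequent words instead leaves no larger sum. Hence $\Phi=O(M\Lambda^2)=O(D\Lambda^5)$. □

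**Generalizing from a Sample.** It remains to treat embeddings that were fitted to a corpus. We extend them to new texts through landmarks, in the spirit of Anderton [2017, §3.2.1]. The analysis combines sample compression [Littlestone and Warmuth, 1986] with the sampling method of Goldreich et al. [1998].

Let $\Sigma(q,x)\in\{-1,0,1\}$ prescribe signs. A matrix $F$ errs where $\Sigma\ne0$ and $\Sigma F\le0$, entry by entry.

**Lemma 8.** *Let $D\ge2$ and $0<\gamma\le1/2$. Suppose that every matrix of rank at most $D$ errs on a random pair with probability above $\gamma$. Draw $n\ge(D/\gamma)^C$ queries and $n$ documents. With probability at least $1-e^{-\sqrt n}$, every $n\times n$ matrix of rank at most $D$ errs on some sampled pair.*

*Proof.* Given a list $\mathbf u$ of $m$ vectors in $\mathbb R^D$, let $\Gamma(\mathbf u)$ list the vectors $A^\top\operatorname{adj}(AA^\top)\mathbf 1$. Here $A$ ranges over matrices with at most $D$ rows, each taken from $\pm\mathbf u$, and the empty matrix gives $0$. This list has at most $(2m+1)^D$ entries, each a polynomial of degree at most $2D$ in $\mathbf u$.

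If a set of constraints $\pm\langle u_i,v\rangle>0$ is feasible, then $\Gamma(\mathbf u)$ contains a solution. Indeed, replace "$>0$" by "$\ge1$". The solution of least norm is $A^\top(AA^\top)^{-1}\mathbf 1$, where the rows of $A$ are a basis chosen from its tight constraints.

Consider the rule that returns the first solution in $\Gamma(\mathbf u)$, or *fails* and returns $0$ if there is none. Each candidate depends on at most $D$ constraints. Suppose the $m\ge2D$ constraints are independent draws from some distribution. The probability that the rule does not fail, yet violates a fresh draw, is at most
$$\inf_{\theta>0}\big\{\theta+(2m+1)^De^{-\theta(m-D)}\big\}\le CD\ln m/m=:e(m).$$
Choose $m_1,m_2\ge2D$, both polynomial in $D/\gamma$, with $e(m_2)\le\gamma/8$ and $m_2e(m_1)\le\gamma/8$.

Suppose that a matrix $\langle u_i,v_j\rangle$ makes no error on the sample. Choose uniformly random index lists $I\in[n]^{m_1}$ and $J\in[n]^{m_2}$. For every possible document $x$, define $g(x)$ by applying the rule to the vectors $u_i$ with signs $\Sigma(q_i,x)$, for $i\in I$. For every possible query $q$, define $f(q)$ by applying it to the vectors $g(x_j)$ with signs $\Sigma(q,x_j)$, for $j\in J$.

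The first application never fails on a sampled document. So $\langle u_i,g(x_j)\rangle$ errs on an expected fraction at most $e(m_1)$ of the sampled pairs. The second application fails on $q_i$ only if $u_i$ errs against some $g(x_j)$ with $j\in J$. For random $i$, this has probability at most $m_2e(m_1)$. Hence, for some $I$ and $J$, the matrix $\langle f(q),g(x)\rangle$ errs on at most a fraction $\gamma/4$ of the sampled pairs.

We now bound the probability that such a matrix exists. Fix $I$ and $J$, and condition on the texts they index. The whole sign matrix of $\langle f(q),g(x)\rangle$ is determined by the signs of the inner products among $\mathbf u=(u_i)_{i\in I}$, $\Gamma(\mathbf u)$ and $\Gamma(\Gamma(\mathbf u))$. These are $m_1^{O(D^2)}$ polynomials of degree $O(D^2)$ in $m_1D$ variables.

By Warren's theorem, $N$ polynomials of degree at most $k$ in $r$ variables have at most $(CkN)^r$ patterns in $\{-,0,+\}^N$ [Warren, 1968, Alon, 1995]. So at most $\exp(O(m_1D^3\ln m_1))$ sign matrices arise.

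Each has true error above $\gamma$, and hence conditional expected sample error at least $\gamma/2$. Changing one text changes the sample error by at most $1/n$. By the bounded differences inequality, that error is at most $\gamma/4$ with probability at most $e^{-n\gamma^2/16}$. A union bound over the sign matrices and the $n^{m_1+m_2}$ choices of $I,J$ completes the proof. □

*Proof of Theorem 1.* Let $D'=d+2+\lceil1/\kappa\rceil$. If $D'\ge V$, the identity map proves both conclusions. Otherwise, it suffices to supply the tests that Proposition 7 requires.

Under (i), Lemma 6 supplies them. Under (ii), apply Lemma 6 to the uniform law on a sample with no violated triple. This shows that, for each level, the sample has an error-free test of rank at most $D'$ with probability at least $1/2$. Lemma 8, with $\gamma=\delta^{C_0}$, then gives a test of error at most $\delta^{C_0}$ on the population. □

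### 3.3 Text Similarity

*Proof of Theorem 2.* **Lower Bound.** Put $D=\lfloor c\Phi/\ln^5V\rfloor$ for a small constant $c$. Then $D<V$, because $\Phi\le2V$. If $D<2+1/\kappa$, the bound is immediate after decreasing the constant.

Otherwise, apply Proposition 7 with $\delta=1/V$. Its bound on $\Phi$ is false for this $D$, so some level has no test of rank at most $D$ and error at most $V^{-C_0}$. By Lemma 6, an embedding with violation probability at most $V^{-C}$ must have $d+2>D$. By Lemmas 6 and 8, we also have $d^*+2>D$ with probability at least $1-e^{-\sqrt n}$. For a single corpus, use half of its members as queries and the other half as documents.

**Upper Bound.** Choose $j$ attaining the minimum in $\Phi$, and keep the first $j$ coordinates. With probability $1-O(1/n)$, every query has $O(\kappa L_j+\ln n)$ other words and every document has $O(L_j+\ln n)$. Since $L_j\le\kappa L_j^2+1/\kappa\le\Phi$, the product of these bounds is $O(\Phi\ln^2n)$. By (2), $O(\Phi\ln^3n)$ further dimensions preserve all $n^2$ overlaps within $1/3$.

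For a single Euclidean configuration, let $L^*=\max_i\|x_i\|^2$. Give document $i$ a private coordinate with value $\sqrt{L^*-\|x_i\|^2}$. Distinct corpus members then have squared distance $2L^*-2s(x_i,x_{i'})$.

With probability $1-O(1/n)$, all document lengths are within $O(\sqrt{L_0\ln n}+\ln n)$ of $L_0$, and $L_0\le j+L_j\le2\Phi$. So outside the first $j$ coordinates, all squared distances are $O(\sqrt\Phi\ln n)$. By (2), projecting that part into $O(\Phi\ln^3n)$ dimensions changes each squared distance by less than $1$. No triple is then violated. □

*Proof of Corollary 3.* By the Chernoff bound, $\|x\|^2$ is within $O(\sqrt{L\ln(1/\delta)})\le L/4$ of $L$, except with probability $\delta^{C'}$ for any prescribed constant $C'$. Cut this range into intervals of length at most $\epsilon/4$, and add one cell for all other documents. This gives $N=O(1+\epsilon^{-1}\sqrt{L\ln(1/\delta)})$ cells.

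Suppose that $q,x,y$ have squared norms in this range, that $x$ and $y$ share a cell, and that $s(q,x)\ge s(q,y)+2\epsilon$. Then
$$\cos(q,x)\ge\cos(q,y)\frac{\|y\|}{\|x\|}+\frac{2\epsilon}{\|q\|\|x\|}\ge\cos(q,y)-\frac{\epsilon}{3L}+\frac{8\epsilon}{5L}\ge\cos(q,y)+\frac\epsilon L.$$
So within cells, the embedding violates triples at resolution $2\epsilon$ with probability at most $\delta^C+3\delta^{C'}$.

If $d+1+N\ge V$, use the identity map. Otherwise, Lemma 6 and Proposition 7 give $c_0$ and $R$ that approximate $s$ within $\epsilon/5$, with probability at least $1-\delta$. Dividing by $\|q\|\|x\|\ge3L/4$ completes the proof. □

## 4 Conclusion

For independent-term text at the resolution of one heaviest word or coarser, reproducing almost every comparison costs as many dimensions as reproducing the similarity values, up to the losses in Theorem 1. For word overlap, that cost can be read from the word frequencies.

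The results have three limits. We require a polynomially small error rate and prove nothing about a constant one; Bindua et al. [2026] discuss the difficulty of sign-rank bounds in that regime. Independence of words is assumed in all the results on text, although Theorem 4 needs only entropy contraction. Finally, the constants are large, so the bounds describe growth rates and do not prescribe a dimension for a real corpus.
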